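\documentclass[letterpaper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathop{\mathrm{E}}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bs}{{\boldsymbol s}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bb}{{\boldsymbol b}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bG}{{\boldsymbol G}}
\newcommand{\bH}{{\boldsymbol H}}

\begin{document}
\title{A dichotomy for deterministic $1$-median selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix a class of finite metric spaces that is closed under subspaces, repetition of points, scaling and limits, and let distances be read from an oracle. We show that exactly one of two things happens. Either a $(1+\epsilon)$-approximate $1$-median of $n$ points can be found deterministically in $O(n^{1+\alpha})$ time for all constants $\epsilon,\alpha>0$, or doing so takes $\Omega(n^2)$ queries for some $\epsilon>0$. One family of forbidden configurations decides which. We prove similar dichotomies for $k$-median with specified candidates and fixed $k$, and for estimating all closeness centralities. The hidden constants depend on the class and are not explicit.
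\end{abstract}

\section{Introduction}

In this paper, a \emph{space} is a finite nonempty set $M$ with a function $d\colon M\times M\to[0,\infty)$ such that, for all $x,y,z\in M$,
\begin{itemize}
\item $d(x,x)=0$,
\item $d(x,y)=d(y,x)$, and
\item $d(x,z)\le d(x,y)+d(y,z)$.
\end{itemize}
So it is a metric space in which a point may be listed more than once. Put $n=|M|$ and $\cost(p)=\sum_{y\in M}d(p,y)$. The average distance $\cost(p)/n$ is the closeness centrality of $p$, and {\sc metric $1$-median} is the problem of minimizing it. An algorithm learns $d$ only by querying pairs of points. Queries and arithmetic operations take unit time.

In general spaces, randomness makes a large difference.

\begin{theorem}[\cite{Ind99}]\label{indyk}
For every $\epsilon>0$, a Monte Carlo algorithm finds a $(1+\epsilon)$-approximate $1$-median in $O(n/\epsilon^2)$ time.
\end{theorem}

\begin{theorem}[\cite{Cha17,Cha18,Wu14}]\label{chang}
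No deterministic $o(n^2)$-query algorithm for {\sc metric $1$-median} has a constant approximation ratio below $4$. For each constant $\alpha\in(0,1)$, the best ratio attainable deterministically with $O(n^{1+\alpha})$ queries is $2\lceil1/\alpha\rceil$.
\end{theorem}

Costa and Farokhnejad~\cite{CF25} prove a related separation for $k$-median. Chechik, Cohen and Kaplan~\cite{CCK15} use sampling to estimate all closeness centralities at once.

Lower bounds for general spaces can fail in a restricted class. Chang~\cite{Cha19} shows that ultrametric spaces admit a Monte Carlo $(1+\epsilon)$-approximation in time independent of $n$, which general spaces do not. Deterministic algorithms have also been designed for particular classes. Examples concern the average of all distances in Euclidean spaces and random regular graphs~\cite{BGS07,MN15,EMN25}, clustering in preprocessed doubling spaces~\cite{KK12}, and clustering of Euclidean points given by coordinates~\cite{CSS23}. We ask the question for all classes at once: where can Theorem~\ref{indyk} be derandomized?

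Call a class $\cC$ of spaces \emph{admissible} if it is closed under
\begin{itemize}
\item passing to any list of points of a member, with repetitions allowed,
\item multiplying all distances by a positive number, and
\item taking pointwise limits of distance functions on a fixed set.
\end{itemize}
The ultrametric spaces form an admissible class, and every class lies in a smallest admissible one. A member of $\cC$ is \emph{normalized} if its diameter is at most $1$.

An \emph{impostor of order $t\ge2$} is a list of points
$$
(z;\ x_1,\ldots,x_t;\ s_1,\ldots,s_t;\ y_1,\ldots,y_t)
$$
satisfying
\begin{align}
d(z,x_i)&=d(x_i,x_j)&&\text{for all }i\ne j,\label{I1}\\
d(z,s_i)&=d(x_j,s_i)=d(x_j,y_i)&&\text{for all }i,j,\label{I2}\\
d(s_i,s_j)&=d(y_i,s_j)=d(y_i,y_j)&&\text{for all }i\ne j.\label{I3}
\end{align}
Thus $z$ can stand in for any $x_j$, and each $y_i$ for $s_i$, and only the distances $d(z,y_i)$ can reveal the substitution. The \emph{gain} of the list is
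$$
\min_{w\in\{z,s_1,\ldots,s_t\}}\ \frac1t\sum_{i=1}^t d(w,s_i)\ -\ \frac1t\sum_{i=1}^t d(z,y_i).
$$
We call $\cC$ \emph{deceptive} if there is $\delta>0$ such that, for all sufficiently large $t$, some normalized space contains an impostor of order $t$ and gain at least $\delta$.

\begin{theorem}\label{main}
Restrict {\sc metric $1$-median} to an admissible class $\cC$.
\begin{enumerate}[(i)]
\item If $\cC$ is not deceptive, then there is a deterministic $O(n^{1+\alpha})$-time $(1+\epsilon)$-approximation algorithm for all constants $\epsilon,\alpha>0$.
\item If $\cC$ is deceptive, then for some $\epsilon>0$, every deterministic $(1+\epsilon)$-approximation algorithm makes $\Omega(n^2)$ queries.
\end{enumerate}
\end{theorem}

So in an admissible class, any deterministic approximation scheme with $o(n^2)$ queries, however slow, implies one that runs in almost linear time.

Two related problems have simpler criteria. In {\sc $k$-median with candidates}, we are also given nonempty sets $F,Y\subseteq M$ and seek $Z\subseteq F$ with $|Z|\le k$ minimizing $\sum_{y\in Y}d(y,Z)$. An impostor has \emph{type} $(a,b,c,c')$ if all distances in~(\ref{I1}) are $a$, all in~(\ref{I3}) are $b$, all in~(\ref{I2}) are $c$, and every $d(z,y_i)$ is $c'$. A class \emph{realizes} a type if its members contain impostors of that type of every order.

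\begin{theorem}\label{second}
Restrict the input to an admissible class $\cC$.
\begin{enumerate}[(i)]
\item If $\cC$ realizes no type with $c'<c$, then {\sc $k$-median with candidates} has a deterministic $O(n^{1+\alpha})$-time $(1+\epsilon)$-approximation algorithm for all constants $k\in\mathbb Z^+$ and $\epsilon,\alpha>0$. Otherwise, deterministic algorithms need $\Omega(n^2)$ queries for $k=1$ and some $\epsilon>0$.
\item If $\cC$ realizes no type with $c'\ne c$, then all $n$ closeness centralities can be estimated within a factor of $1\pm\epsilon$ deterministically in $O(n^{1+\alpha})$ time for all constants $\epsilon,\alpha>0$. Otherwise, deterministic algorithms need $\Omega(n^2)$ queries for some $\epsilon>0$.
\end{enumerate}
\end{theorem}

Section~\ref{examples} applies these criteria. For the admissible class generated by a minor-closed family of edge-weighted graphs, all three problems are on the easy side exactly when the family excludes some $K_{2,h}$. We also show that no single bound of the form $n^{1+o(1)}$ holds for all classes on the easy side. Our constants come from compactness and Ramsey's theorem, so the algorithms are not meant to be practical.

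The main step, Lemma~\ref{coupling}, is a deterministic substitute for independent sampling. It works whenever the class has no long ladders. That condition is a uniform metric form of the stability of Shelah~\cite{She90} and of Krivine and Maurey~\cite{KM81}. We borrow the idea that stability bounds the mistakes of an online learner~\cite{Lit88,ChF19}, and that the learner can predict by a small vote~\cite{HLM21}. Recursion on groups of points appears in~\cite{GMMMO03,Wu14}. We prove the forms of these ideas that we need.

\section{Lower bounds}

From now on, $\cC$ is admissible and $[t]=\{1,\ldots,t\}$. Asymptotic notation hides dependence on $\cC$ and on all parameters other than the input size.

\begin{lemma}\label{lower}
The three lower bounds in Theorems~\ref{main} and~\ref{second} hold.
\end{lemma}
\begin{proof}
Let $\cC$ be deceptive with constant $\delta\le1$. For large $n$, put $m=\lfloor\delta n/8\rfloor$ and $t=n-m$, so that $t\ge n/2$ and $m\le\delta t/4$. Take an impostor of order $t$ and gain at least $\delta$ in a normalized space. Run a deterministic algorithm on the input
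$$
x_1,\ldots,x_m,\ s_1,\ldots,s_t.
$$
Suppose that it makes fewer than $(m-1)\delta t/4$ queries and outputs $w$. Then some entry $x_j$ other than the output is queried against fewer than $\delta t/4$ of the $s_i$.

Replace $x_j$ by $z$, and replace $s_i$ by $y_i$ whenever $d(x_j,s_i)$ was not queried. The new input is in $\cC$. By (\ref{I1})--(\ref{I3}), no queried distance changes, so the algorithm outputs the same entry. The new cost of that entry is at least
$$
\sum_{i=1}^t d(w,s_i)\ge\sum_{i=1}^t d(z,y_i)+\delta t.
$$
The cost of $z$ is at most $\sum_i d(z,y_i)+\delta t/4+m$, and also at most $n$. The two costs differ by at least $\delta t/2\ge\delta n/4$. Hence the algorithm is not $(1+\delta/5)$-approximate.

Next let $\cC$ realize $(a,b,c,c')$ with $c'\ne c$. As $d(s_i,y_i)\le c+c'$, one rescaling makes all impostors of this type normalized. Use the same two inputs with $\delta=|c-c'|$. If $c'<c$, take the first $m$ entries as $F$ and all entries as $Y$. Then the argument above applies unchanged. For either sign of $c-c'$, the cost of the $j$th entry changes by at least $\delta n/4$ between the inputs and is at most $n$ in both. No estimate is within a factor of $1\pm\delta/9$ of both values.
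\end{proof}

An \emph{$(\ell,\delta)$-ladder} consists of points $u_1,\ldots,u_\ell,v_1,\ldots,v_\ell$ and numbers $c,c'$ with $|c-c'|\ge\delta$ such that
$$
|d(u_i,v_j)-c|\le\frac1\ell\quad(j\le i),\qquad
|d(u_i,v_j)-c'|\le\frac1\ell\quad(j>i).
$$
Call $\cC$ \emph{stable} if for every $\delta>0$ there is $\ell$ such that no normalized space contains an $(\ell,\delta)$-ladder. All larger $\ell$ then have the same property.

\begin{lemma}\label{unstable}
If $\cC$ is not stable, then it is deceptive and realizes a type with $c'<c$.
\end{lemma}
\begin{proof}
For some $\delta>0$, normalized spaces contain $(\ell,\delta)$-ladders for all $\ell$. By Ramsey's theorem, we may pass to subladders in which the distances among the $u_i$, and those among the $v_i$, are as nearly constant as we wish. Taking limits gives $a$, $b$ and $c\ne c'$ with the following property. For every $\ell$, some normalized space has points $u_1,\ldots,u_\ell$ at mutual distance $a$ and $v_1,\ldots,v_\ell$ at mutual distance $b$, where $d(u_i,v_j)$ is $c$ for $j\le i$ and $c'$ for $j>i$.

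Reversing both sequences and shifting one of them by one place exchanges $c$ and $c'$. Reversing both and swapping their names exchanges $a$ and $b$. So assume $c'<c$ and $a\le b$. With $\ell=4t$, the points
$$
z=u_t,\qquad x_i=u_{2t+i},\qquad s_i=v_i,\qquad y_i=v_{t+i}\qquad(i\in[t])
$$
form an impostor of type $(a,b,c,c')$.

Now replace both $s_i$ and $y_i$ by $u_{3t+i}$ for all $i>t/2$. Eqs.~(\ref{I1})--(\ref{I3}) still hold, and the gain becomes
$$
\min\left\{\frac{a+c}2,\frac{b+c}2\right\}-\frac{a+c'}2+O\left(\frac1t\right)=\frac{c-c'}2+O\left(\frac1t\right).
$$
So $\cC$ is deceptive.
\end{proof}

Therefore every class for which we owe an algorithm is stable.

\section{Algorithm}

In Lemmas~\ref{committee}--\ref{landmark}, $\cC$ is stable and all points lie in one normalized space. Once an integer $q$ is fixed, $\tilde d$ denotes $d$ rounded down to $\{0,1/q,\ldots,(q-1)/q\}$. Thus $0\le d-\tilde d\le1/q$.

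An \emph{$r$-item} is a tuple $y=(y[1],\ldots,y[r])$ of points. Entries in different positions of a list are treated as different, even if they are equal. For a point $z$ and $r$-items $y$ and $v$, let
$$
\Delta_z(y,v)=\max_{e\in[r]}\,\bigl|d(z,y[e])-d(z,v[e])\bigr|.
$$
Let $D(y,v)$ be the $r\times r$ matrix of the distances $d(y[e],v[f])$, and let $\|\cdot\|$ be the largest absolute value of an entry.

\begin{lemma}\label{committee}
For all $r$ and $\delta>0$, there are constants $m$, $q$ and $B$ with the following property. Let $G$ be a list of $N$ $r$-items, and let test points arrive one at a time. One can deterministically maintain, for each $y\in G$, a list $K(y)$ of $m$ entries of $G$ so that:
\begin{enumerate}[(a)]
\item after $j$ tests, there are at most $q^{rj}$ different lists $K(y)$;
\item for each $y$, at most $B$ tests $z$ satisfy
$$
\frac1m\sum_{v\in K(y)}\Delta_z(y,v)>\delta,
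$$
where $K(y)$ is the list held when $z$ arrives.
\end{enumerate}
Any constant number of tests is processed in $O(N)$ time.
\end{lemma}
\begin{proof}
Choose $q\ge2/\delta$ so that there are no $(q,\delta/4)$-ladders, and let $m=\lceil4rq^2/\delta\rceil$. The \emph{cell} of $y$ consists of the $y'\in G$ with $\tilde d(z,y'[e])=\tilde d(z,y[e])$ for all $e$ and all tests $z$ received so far. Enumerate the $m$-subsets of $\mathbb Z^+$ in nondecreasing order of their maxima.

Each $y$ holds a current $m$-set $I$ and entries $v_1,\ldots,v_{\max I}$ of $G$, and $K(y)=(v_i)_{i\in I}$. Initially $I=[m]$ and each $v_i$ is the first entry of $G$. Define $\tilde\Delta_z$ like $\Delta_z$, using $\tilde d$. Say that $y$ \emph{errs} on $z$ if the average of $\tilde\Delta_z(y,v)$ over $v\in K(y)$ exceeds $\delta/2$.

When $z$ arrives, refine the cells. Each $y$ that errs then advances $I$ to the next $m$-set. If this increases $\max I$, the new entry $v_{\max I}$ is the first entry of the cell of $y$. All entries of a cell hold the same data, which proves (a) and the time bound.

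As $|\Delta_z-\tilde\Delta_z|\le1/q$, the entry $y$ errs on every test counted in (b). We show that $B=\binom Tm$ works for a large constant $T$. Otherwise, for every $m$-set $I\subseteq[T]$, the entry $y$ errs on some test $z_I$ while holding $I$. By construction,
\begin{equation}\label{later}
\tilde d(z_I,v_j[e])=\tilde d(z_I,y[e])\qquad\text{for all }e\in[r]\text{ and }\max I<j\le T.
\end{equation}
At least $\delta m/4\ge rq^2$ indices $i\in I$ have $\tilde\Delta_{z_I}(y,v_i)>\delta/4$. So there are $e\in[r]$, a value $c$ and a $q$-set $J_I\subseteq I$ such that
$$
\tilde d(z_I,v_i[e])=c\quad(i\in J_I),\qquad |c-c'|>\delta/4,\quad\text{where }c'=\tilde d(z_I,y[e]).
$$

Color $I$ by $e$, $c$, $c'$ and the positions of $J_I$ within $I$. The number of colors is independent of $T$. For large $T$, Ramsey's theorem gives $H\subseteq[T]$ of size $(2q+1)m$ whose $m$-subsets all have one color. Let $i_l$ be the $(lm)$th element of $H$, for $l\in[2q+1]$. There are $m-1$ elements of $H$ between consecutive $i_l$. Hence, for each $l\in[q]$, some $m$-set $I_l\subseteq H$ has
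$$
J_{I_l}=\{i_{l+1},\ldots,i_{l+q}\}\qquad\text{and}\qquad\max I_l<i_{l+q+1}.
$$
For $j,l\in[q]$, the rounded distance from $z_{I_l}$ to $v_{i_{q+j}}[e]$ is $c$ if $j\le l$. By~(\ref{later}), it is $c'$ if $j>l$. This is a $(q,\delta/4)$-ladder, a contradiction.
\end{proof}

The next lemma couples $t$ independent draws from a set of constant size with $t$ uniform entries of the whole list, nearly preserving mutual distances. The uniform entries may be correlated, which allows a sample space of linear size.

\begin{lemma}\label{coupling}
Fix integers $h\ge0$, $r\ge1$ and $t\ge2$, and let $\eta>0$. Given a list of $N^h$ $r$-items, one can deterministically construct, in $O(N^{h+t})$ time, random entries $\by_1,\bs_1,\ldots,\by_t,\bs_t$ on an explicit uniform sample space of size $O(N^h)$ such that:
\begin{enumerate}[(a)]
\item the pairs $(\by_i,\bs_i)$ are identically distributed, $\by_i$ is uniform, and $\bs_i$ takes $O(1)$ values;
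\item for each $i$, the pair $(\by_i,\bs_i)$ and the variables $\bs_j$, $j\ne i$, are mutually independent;
\item
$\displaystyle\sum_{i\ne j}\E\Bigl[\|D(\by_i,\by_j)-D(\bs_i,\bs_j)\|+\|D(\by_i,\bs_j)-D(\bs_i,\bs_j)\|\Bigr]\le\eta.$
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $h$, for all $r$ and $\eta$ at once. If $h=0$, let every variable be the only entry. For $h\ge1$, put $\delta=\eta/(11rt^2)$, take $m,q,B$ from Lemma~\ref{committee}, and let
$$
R=\lceil B/\delta\rceil,\qquad \rho=\lceil mq^{rR}/\delta\rceil.
$$
Split the list into $N^{h-1}$ groups of $N$ entries, and start the process of Lemma~\ref{committee} in each group. We perform at most $R$ rounds of the following three steps.

\emph{Step 1: compress each group.}
For a group $G$, list the $Nm$ pairs $(y,v)$ with $y\in G$ and $v\in K(y)$. Repeat each pair $\rho$ times, and order the result so that pairs with the same $v$ are consecutive. Cut it into $\rho$ blocks of length $Nm$. For $b\in[\rho]$ and $u\in\mathbb Z_{Nm}$, let $y_G(b,u)$ be the first component of pair $u$ of block $b$. Let $v_G(b)$ be the second component of the first pair of that block. For a point $z$, define
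$$
\err_G(z)=\E\bigl[\Delta_z(y_G(\bb,\bu),v_G(\bb))\bigr],
$$
where $\bb$ and $\bu$ are independent and uniform. Note that $y_G(\bb,\bu)$ is uniform in $G$. At most $mq^{rR}\le\delta\rho$ blocks contain two different second components. Therefore
\begin{equation}\label{blocks}
\err_G(z)\le\delta+\frac1{Nm}\sum_{y\in G}\sum_{v\in K(y)}\Delta_z(y,v).
\end{equation}

\emph{Step 2: recurse.}
Concatenate $v_G(1),\ldots,v_G(\rho)$ into an $(r\rho)$-item $V_G$. Apply the induction hypothesis, with accuracy $\delta$, to the list of all $V_G$. This yields random groups $\bG_i$ and $\bH_i$, playing the roles of $\by_i$ and $\bs_i$.

\emph{Step 3: test.}
Call $G'$ \emph{adjacent} to $G$ if, at some sample point, $G=\bG_i$ and $G'\in\{\bG_j,\bH_j\}$ for some $i,j$. There are $O(N^{h-1})$ adjacent pairs. For each $G$, find a point $z_G$ maximizing $\err_G$ among all points that occur in groups adjacent to $G$. This takes $O(N^{h+1})$ time in total. Stop if the average of $\err_G(z_G)$ over all groups is at most $3\delta$. Otherwise, give the test $z_G$ to the process of each $G$ and begin another round.

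We stop within $R$ rounds. Indeed, by~(\ref{blocks}) and Lemma~\ref{committee}(b), the values $\err_G(z_G)$ of any one group would sum to at most $2\delta R+B\le3\delta R$ over $R$ rounds.

Use the data of the final round. Extend its sample space by independent uniform $\bb_1,\ldots,\bb_t\in[\rho]$ and $\bu\in\mathbb Z_{Nm}$. The size is now $O(N^h)$. For shifts $w_1,\ldots,w_t\in\mathbb Z_{Nm}$, set
$$
\by_i=y_{\bG_i}(\bb_i,\bu+w_i),\qquad \bv_i=v_{\bG_i}(\bb_i),\qquad \bs_i=v_{\bH_i}(\bb_i).
$$
The pair $(\by_i,\bs_i)$ is a fixed function of $(\bG_i,\bH_i,\bb_i,\bu+w_i)$, and $\bs_j$ depends only on $(\bH_j,\bb_j)$. So (a) and (b) follow from the induction hypothesis for every choice of shifts.

For (c), first draw the shifts independently and uniformly. Let $i\ne j$, and let $\boldsymbol p$ be one of $\by_j$, $\bv_j$ and $\bs_j$. Given the sample point of Step~2, the item $\boldsymbol p$ lies in a group adjacent to $\bG_i$ and is independent of $(\bb_i,\bu+w_i)$. Since $\bG_i$ is uniform, summing over the $r$ points of $\boldsymbol p$ gives
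\begin{equation}\label{hybrid}
\E\|D(\by_i,\boldsymbol p)-D(\bv_i,\boldsymbol p)\|\le r\,\E\bigl[\err_{\bG_i}(z_{\bG_i})\bigr]\le3r\delta.
\end{equation}
Consider the two chains
\begin{gather*}
D(\by_i,\by_j)\to D(\bv_i,\by_j)\to D(\bv_i,\bv_j)\to D(\bs_i,\bs_j),\\
D(\by_i,\bs_j)\to D(\bv_i,\bs_j)\to D(\bs_i,\bs_j).
\end{gather*}
In each chain, the last difference is a submatrix of one bounded in Step~2, so its expected norm is at most $\delta$. The other three differences are bounded by~(\ref{hybrid}), once with $i$ and $j$ exchanged. Thus the sum in (c), averaged over the shifts, is at most $t^2(9r+2)\delta\le\eta$. Try all $(Nm)^t$ choices of shifts, in $O(N^h)$ time each, and keep the best.
\end{proof}

For any list $(z;(x_i);(s_i);(y_i))$ of $3t+1$ points, its \emph{defect} is the largest difference between two quantities equated in an instance of (\ref{I1}), (\ref{I2}) or~(\ref{I3}). We now find a constant number of landmarks such that every candidate $z$ heads a list of small expected defect.

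\begin{lemma}\label{landmark}
Fix $t\ge2$ and $\eta,\alpha>0$. Given a normalized $n$-point space and nonempty subsets $F$ and $Y$, one can deterministically find, in $O(n^{1+\alpha})$ time, a set $L$ of $O(1)$ points and a map $\lambda\colon F\to L\cap F$ with the following property. For each $z\in F$, there are points $x_1=\lambda(z),x_2,\ldots,x_t$ and random points $\by_i\in Y$ and $\bs_i\in L$, $i\in[t]$, such that:
\begin{enumerate}[(a)]
\item the pairs $(\by_i,\bs_i)$ are identically distributed, and $\by_i$ is within total variation distance $\eta$ of uniform on $Y$;
\item the independence in Lemma~\ref{coupling}(b) holds;
\item the expected defect of $(z;(x_i);(\bs_i);(\by_i))$ is at most $\eta$.
\end{enumerate}
\end{lemma}

\begin{figure}
\begin{algorithmic}[1]
\STATE $L\leftarrow\emptyset$;
\FOR{$\tau=1$ up to $T$}
\STATE Turn each $y\in Y^*$ into an item by appending all points of $L$ in a fixed order;
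\STATE Apply Lemma~\ref{coupling} to these items with accuracy $\delta/(qT)$, and let $\by_i^\tau$ and $\bs_i^\tau$ be the first points of the resulting random items;
\STATE Add all possible values of $\bs_1^\tau$ to $L$;
\FOR{$j=1$ up to $qt$}
\STATE Partition the points $z\in F$ according to $(\tilde d(z,p))_{p\in L}$;
\STATE Add one representative of each part to $L$;
\ENDFOR
\ENDFOR
\RETURN $L$;
\end{algorithmic}
\caption{Algorithm {\sf landmarks}}
\label{figure}
\end{figure}

\begin{proof}
Let $\delta=\eta/(3t+3)$, and choose $\ell\ge1/\delta$ so that there are no $(\ell,\delta)$-ladders. Put
$$
q=2\ell,\qquad T=\lceil\ell q^2/\delta\rceil,\qquad h=\lceil t/\alpha\rceil,\qquad N=\lceil(n/\eta)^{1/h}\rceil.
$$
Let $Y^*$ be a list of length $N^h$ that cycles through $Y$. A uniform entry of $Y^*$ is within total variation distance $\eta$ of uniform on $Y$. Run {\sf landmarks} in Fig.~\ref{figure}. By induction on its steps, $|L|=O(1)$. The time is $O(N^{h+t})=O(n^{1+\alpha})$.

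Fix $z\in F$. Let $z_1,\ldots,z_{qt}$ be the representatives of its parts in round $\tau$. Then $\tilde d(z_j,z_l)=\tilde d(z_j,z)$ for $j<l$. Select $t$ of them with the same rounded distance to $z$, and call them $x_1^\tau,\ldots,x_t^\tau$. They satisfy~(\ref{I1}) up to $1/q$. Moreover, $\tilde d(x_j^\tau,s)=\tilde d(z,s)$ for every $s$ added by line~5 in rounds $1,\ldots,\tau$. Define
$$
e_\tau=\E\Bigl[\max_{j\in[t]}\bigl|\tilde d(x_j^\tau,\by_1^\tau)-\tilde d(z,\bs_1^\tau)\bigr|\Bigr].
$$
We claim that the average of $e_1,\ldots,e_T$ is at most $3\delta$.

Draw $\by$ uniformly from $Y^*$. Then draw $\bs^1,\ldots,\bs^T$ so that each $(\by,\bs^\tau)$ is distributed as $(\by_1^\tau,\bs_1^\tau)$. Let $L_\tau$ be the set $L$ at the start of round $\tau$. Every item of that round contains $L_\tau$, so Lemma~\ref{coupling}(c) bounds the expectation of $\max_{p\in L_\tau}|d(p,\by)-d(p,\bs^\tau)|$ by $\delta/(qT)$. By Markov's inequality, with probability at least $1-\delta$,
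\begin{equation}\label{old}
|d(p,\by)-d(p,\bs^\tau)|\le1/q\qquad\text{for all }\tau\in[T]\text{ and }p\in L_\tau.
\end{equation}

Assume~(\ref{old}). Call $\tau$ \emph{bad} if some $u_\tau\in\{x_1^\tau,\ldots,x_t^\tau\}$ has
$$
|\tilde d(u_\tau,\by)-\tilde d(z,\bs^\tau)|\ge\delta.
$$
If $\ell q^2$ rounds are bad, then $\ell$ of them share the values $c=\tilde d(z,\bs^\tau)$ and $c'=\tilde d(u_\tau,\by)$. For rounds $\sigma$ and $\tau$ among these, $d(u_\tau,\bs^\sigma)$ is within $1/q$ of $c$ if $\sigma\le\tau$. By~(\ref{old}), it is within $2/q$ of $c'$ if $\sigma>\tau$. This would be an $(\ell,\delta)$-ladder. So fewer than $\delta T$ rounds are bad. The failure of~(\ref{old}), the bad rounds and the remaining rounds each contribute at most $\delta$ to the average, proving the claim.

Choose $\tau$ minimizing $e_\tau$, use the variables of that round, and set $\lambda(z)=x_1^\tau$. These choices depend only on the rounded distances from $z$ to the final $L$. So they can be made for all $z$ in $O(n)$ time. Parts (a) and (b) come from Lemma~\ref{coupling}. The expected largest violations of (\ref{I1}), (\ref{I2}) and~(\ref{I3}) are at most $\delta$, $\delta+3t\delta$ and $\delta$, respectively. Their sum is $\eta$.
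\end{proof}

It remains to return the best landmark. If some point were noticeably better, its list would often be close to an impostor with positive gain.

\begin{lemma}\label{additive}
Suppose that $\cC$ is not deceptive, and fix $\epsilon\in(0,1)$ and $\alpha>0$. In a normalized $n$-point space, a point whose cost exceeds the minimum by at most $9\epsilon n$ can be found deterministically in $O(n^{1+\alpha})$ time.
\end{lemma}
\begin{proof}
By Lemma~\ref{unstable}, $\cC$ is stable. There are arbitrarily large $t$ for which no normalized space contains an impostor of order $t$ and gain at least $\epsilon$. Choose one with
$$
t\ge1/\epsilon\qquad\text{and}\qquad(t+1)\exp(-2\epsilon^2(t-1))\le\epsilon.
$$
By admissibility, the distance matrices of normalized lists of $3t+1$ points with gain at least $\epsilon$ form a compact set. The defect is continuous and positive on this set. So there is $\eta_0>0$ such that every normalized list of defect less than $\eta_0$ has gain less than $\epsilon$.

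Apply Lemma~\ref{landmark} with $F=Y=M$ and $\eta=\min\{\epsilon\eta_0,\epsilon^2/t\}$. Compute the cost of every point of $L$ exactly, and output one of least cost, say $\mu n$.

Let $z$ be a $1$-median, and take the points given for $z$ by Lemma~\ref{landmark}. For a fixed point $p$, write $\nu(p)=\E[d(p,\bs_1)]$ and $\nu'(p)=\E[d(p,\by_1)]$. Then $\nu'(p)\ge\mu-\eta$ for all $p\in L$. The defect bound gives
$$
\nu(z)\ge\nu'(x_1)-\eta\ge\mu-2\epsilon.
$$
Each of the following events has probability at least $1-\epsilon$.
\begin{itemize}
\item \emph{$\nu(\bs_j)\ge\mu-2\epsilon$ for all $j$.} For $i\ne j$, independence gives
$$
\E|\nu(\bs_j)-\nu'(\bs_j)|\le\E|d(\bs_j,\bs_i)-d(\bs_j,\by_i)|\le\epsilon^2/t.
$$
Apply Markov's inequality and a union bound.
\item \emph{$\frac1t\sum_i d(w,\bs_i)\ge\nu(w)-2\epsilon$ for all $w\in\{z,\bs_1,\ldots,\bs_t\}$.} Apply Hoeffding's inequality with deviation $\epsilon$. For $w=\bs_j$, condition on $\bs_j$; the zero term $i=j$ loses at most $1/t\le\epsilon$.
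\item \emph{The gain is less than $\epsilon$.} The expected defect is at most $\epsilon\eta_0$, so Markov's inequality applies.
\end{itemize}
When all three hold, $\frac1t\sum_i d(z,\by_i)\ge\mu-5\epsilon$. Taking expectations gives $\nu'(z)\ge\mu-8\epsilon$. Hence $\cost(z)/n\ge\mu-9\epsilon$.
\end{proof}

A coarse solution tells us at which scale to apply Lemma~\ref{additive}.

\begin{fact}[\cite{GMMMO03}; see also~\cite{Wu14,CF25}]\label{coarse}
For fixed $k$ and $\alpha>0$, {\sc $k$-median with candidates} has a deterministic $O(n^{1+\alpha})$-time $\kappa$-approximation algorithm in all spaces, where $\kappa$ depends only on $k$ and $\alpha$.
\end{fact}

The following version covers candidates and repeated points. With $N=\lceil n^{\alpha/k}\rceil$ fixed, split $Y$ evenly into at most $N$ parts and recurse down to single points. At each step, keep the best $k$ of the centers returned by the parts. Moving the optimal centers to their nearest returned centers shows that each of the $O(1)$ levels adds at most twice the optimum. Finally, move each center to its nearest candidate. The new cost is at most twice the old cost plus the optimum.

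\begin{proof}[Proof of Theorem~\ref{main}]
Part (ii) is in Lemma~\ref{lower}. For (i), assume $\epsilon\le1/2$. Find a $\kappa$-approximate $1$-median $o$ by Fact~\ref{coarse}, and put $\Gamma=\cost(o)$. If $\Gamma=0$, output $o$. Otherwise, let $X$ be the ball of radius $\Gamma/(\epsilon n)$ around $o$. It omits at most $\epsilon n$ points. It contains each $1$-median $z$ because $n\,d(z,o)\le\cost(z)+\cost(o)\le2\Gamma$.

Scale $X$ by $\epsilon n/(2\Gamma)$ and apply Lemma~\ref{additive} with $\epsilon^2/18$ in place of $\epsilon$. We get $p$ with
$$
\sum_{y\in X}d(p,y)\le\sum_{y\in X}d(z,y)+\epsilon\Gamma.
$$
The triangle inequality now gives $|X|\,d(p,z)\le3\Gamma$, so $d(p,z)\le6\Gamma/n$. Adding the points outside $X$ yields
$$
\cost(p)\le\cost(z)+7\epsilon\Gamma\le(1+7\kappa\epsilon)\,\cost(z).
$$
Replace $\epsilon$ by $\epsilon/(7\kappa)$.
\end{proof}

\section{Several centers and all centralities}

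Write $\xi^+=\max\{\xi,0\}$.

\begin{lemma}\label{dominate}
Suppose that $\cC$ realizes no type with $c'<c$, and fix $\epsilon,\alpha>0$. Given a normalized $n$-point space and nonempty subsets $F$ and $Y$, one can deterministically find, in $O(n^{1+\alpha})$ time, a map $\lambda\colon F\to F$ with $O(1)$ values such that
$$
\sum_{y\in Y}\bigl(d(\lambda(z),y)-d(z,y)\bigr)^+\le3\epsilon|Y|\qquad\text{for all }z\in F.
$$
If $\cC$ realizes no type with $c'\ne c$, the same holds with absolute values in place of positive parts.
\end{lemma}
\begin{proof}
Define the \emph{loss} of a list to be $\frac1t\sum_i(d(x_1,y_i)-d(z,y_i))^+$. Suppose that normalized impostors of loss at least $\epsilon$ exist for every order $t$. Each has at least $\epsilon t/2$ indices $i$ with $d(z,s_i)-d(z,y_i)\ge\epsilon/2$. By the pigeonhole principle and Ramsey's theorem, we can keep arbitrarily many such indices so that each of $d(z,s_i)$, $d(z,y_i)$ and $d(s_i,s_j)$, $i\ne j$, is as nearly constant as we wish. Taking limits realizes a type with $c-c'\ge\epsilon/2$, a contradiction.

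So for some $t$, all normalized impostors of order $t$ have loss less than $\epsilon$. By compactness, so do all normalized lists of defect less than some $\eta_0\in(0,1)$. The class is stable by Lemma~\ref{unstable}. Apply Lemma~\ref{landmark} with $\eta=\epsilon\eta_0$. For each $z$, the expected loss is at most $2\epsilon$. Replacing the distribution of $\by_i$ by the uniform one adds at most $\epsilon$. The proof for absolute values is the same.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{second}]
By Lemma~\ref{lower}, only the algorithms remain. Assume $\epsilon\le1/4$.

For (i), let $C\subseteq F$ be the solution from Fact~\ref{coarse} and $\Gamma$ its cost. We may assume $\Gamma>0$. Discard all candidates $z$ with $d(z,C)>2\Gamma$, since they serve no point in an optimal solution. Put $u=\epsilon\Gamma/n$. We define a replacement $\lambda(z)$ for every remaining candidate.

Group the candidates with $d(z,C)\le u$ by their nearest center in $C$, and map each group to one of its members. For such $z$,
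$$
\sum_{y\in Y}|d(\lambda(z),y)-d(z,y)|\le2un=2\epsilon\Gamma.
$$

Group the other candidates by their nearest center $o\in C$ and by the number $R=2^ju$ with $R/2<d(z,C)\le R$. Each group has diameter at most $2R$. Split it into $O(1)$ parts so that, on each part, the distance to each center in $C$ varies by at most $\epsilon R$. There are $O(\log n)$ parts in all. Consider one part $F'$, points $z,z'\in F'$, and $y\in Y$.
\begin{itemize}
\item If $d(y,o)>R/\epsilon$, then $|d(z',y)-d(z,y)|\le2R\le4\epsilon\,d(z,y)$.
\item If $d(y,C)\le\epsilon R$, then $d(z,y)\ge R/4$, and so
$$
|d(z',y)-d(z,y)|\le3\epsilon R\le12\epsilon\,d(z,y).
$$
\end{itemize}
The set $Y'$ of the remaining $y$ has size at most $\Gamma/(\epsilon R)$, and $F'\cup Y'$ has diameter at most $2R/\epsilon$. If $Y'$ is empty, map $F'$ to one of its members. Otherwise, rescale and apply Lemma~\ref{dominate} to $F'$ and $Y'$ with $\epsilon^3/3$ in place of $\epsilon$. In the original scale, the error on $Y'$ is at most
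$$
\epsilon^3\cdot\frac{2R}\epsilon\cdot\frac\Gamma{\epsilon R}=2\epsilon\Gamma.
$$

Altogether, $\lambda$ has $O(\log n)$ values, and every remaining candidate $z$ satisfies
$$
\sum_{y\in Y}\bigl(d(\lambda(z),y)-(1+12\epsilon)\,d(z,y)\bigr)^+\le2\epsilon\Gamma.
$$
So the image of an optimal solution is $(1+12\epsilon+2k\kappa\epsilon)$-approximate. Try all sets of at most $k$ values of $\lambda$. The total time is $O(n^{1+\alpha}\log n+n\log^kn)$. Decreasing $\alpha$ and then $\epsilon$ proves (i).

For (ii), take $k=1$ and $F=Y=M$. No point is discarded. The second statement of Lemma~\ref{dominate} and the same estimates give
$$
|\cost(\lambda(z))-\cost(z)|\le12\epsilon\,\cost(z)+2\epsilon\Gamma\le(12+2\kappa)\epsilon\,\cost(z).
$$
Compute the costs of the $O(\log n)$ values of $\lambda$ exactly.
\end{proof}

\section{Examples}\label{examples}

For a realized type with $c'\ne c$, the triangle inequality gives
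\begin{equation}\label{positive}
0<|c-c'|\le b\le2\min\{c,c'\}.
\end{equation}
So such a type needs arbitrarily large equilateral sets. Spaces of bounded doubling dimension therefore realize none.

Neither do spaces of negative type, which include the ultrametric ones. These have $d(p,p')=\|\phi(p)-\phi(p')\|_2^2$ for a map $\phi$ into a Hilbert space. By~(\ref{I3}), the vectors $\phi(s_i)-\phi(y_i)$ are orthogonal. Their norms are bounded, and by~(\ref{I2}) each has inner product $(c'-c)/2$ with the vector $\phi(z)-\phi(x_1)$ of norm $\sqrt a$. As $t\to\infty$, Bessel's inequality forces $c'=c$.

\begin{theorem}\label{minors}
Let $\mathcal G$ be a minor-closed family of graphs. Let $\cC$ be the smallest admissible class containing the shortest-path metrics of its connected members under all positive edge lengths. If $\mathcal G$ excludes some $K_{2,h}$, then all the upper bounds in Theorems~\ref{main} and~\ref{second} hold for $\cC$. Otherwise, all three lower bounds hold.
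\end{theorem}
\begin{proof}
Suppose that $\mathcal G$ contains every $K_{2,h}$. Join a hub to all $x_i$, $s_i$ and $y_i$ by edges of length $1$. Join $z$ to all $y_i$ by edges of length $1$, and to all $x_i$ and $s_i$ by edges of length $2$. This copy of $K_{2,3t}$ contains an impostor of type $(2,2,2,1)$, diameter $2$ and gain $1-2/t$. So Lemma~\ref{lower} applies to all three problems.

Now let $K_{2,h}\notin\mathcal G$. By Theorem~\ref{second}, it suffices to rule out types with $c'\ne c$. Take an impostor of such a type and of order $h+1$. We will not use the $x_i$, so we may exchange the $s_i$ with the $y_i$ and assume $c'<c$. Put $s=s_{h+1}$. For every $\eta>0$, some weighted graph in $\mathcal G$ has vertices $z,s,y_1,\ldots,y_h$ whose distances are within $\eta$ of the prescribed ones. In this graph, let
$$
f(v)=d(v,z)-d(v,s),
$$
and define
$$
V^-=\{v: f(v)<c'-b-2\eta\},\qquad V^+=\{v: f(v)>c'-b+2\eta\}.
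$$
Let $W$ contain the other vertices, including all $y_i$. By~(\ref{positive}), $-c<c'-b<c$. So $z\in V^-$ and $s\in V^+$ for small $\eta$.

The function $f$ is nonincreasing along shortest paths toward $z$ and nondecreasing along shortest paths toward $s$. Hence $V^-$ and $V^+$ are connected. Choose shortest paths from $y_i$ to $z$ and to $s$, and let $Q_i$ be the set of their vertices in $W$. Then $Q_i$ is connected and adjacent to both $V^-$ and $V^+$. Each $w\in Q_i$ lies on one of the two paths and has $|f(w)-f(y_i)|\le4\eta$. Therefore
$$
d(y_i,w)+d(w,p)\le d(y_i,p)+4\eta\qquad\text{for }p\in\{z,s\}.
$$
A vertex in $Q_i\cap Q_j$, $i\ne j$, would thus give
$$
d(y_i,y_j)+d(z,s)\le d(y_i,z)+d(y_j,s)+8\eta,
$$
and so $c\le c'+12\eta$. This is false for small $\eta$. Hence the $Q_i$ are disjoint and form a $K_{2,h}$ minor with $V^-$ and $V^+$, a contradiction.
\end{proof}

Finally, our upper bounds cannot be improved uniformly over the classes on the easy side, even for spaces that become ultrametric as they grow. The adversary below is adapted from Chang~\cite{Cha18,Cha22}.

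\begin{theorem}\label{tight}
For every function $\beta(n)=o(1)$, there is an admissible class that realizes no type with $c'\ne c$ and on which no deterministic $n^{1+\beta(n)}$-query algorithm for {\sc metric $1$-median} has a constant ratio below $2$.
\end{theorem}
\begin{proof}
Logarithms are to base $2$. By increasing $\beta$, assume that it is nonincreasing and at least $1/\sqrt{\log n}$ for $n\ge2$. Put $g(n)=\max\{1,\log(1/\beta(n))\}$. Let $\cC$ consist of the spaces in which, for every $m\ge3$, every set of $m$ points at positive mutual distances satisfies
$$
d(x,z)\le\left(1+\frac1{g(m)}\right)\max\{d(x,y),d(y,z)\}
$$
for all its points $x,y,z$. This class is admissible.

Suppose that it realizes a type with $c'\ne c$. By~(\ref{positive}), the points $z,y_1,y_2,s_3,\ldots,s_t$ are at positive mutual distances. Letting $t\to\infty$ shows that their triangles are ultrametric. The triangle $zy_1s_3$ gives $b=\max\{c,c'\}$, whereas $zy_1y_2$ and $zs_3s_4$ give $b\le\min\{c,c'\}$. This is impossible.

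Fix a large $n$, and write $\beta=\beta(n)$, $g=g(n)$ and $\theta=n^{2\beta}$. For a connected graph $G$ on $[n]$, define $d(x,y)=g+\log d_G(x,y)$ for $x\ne y$. All these distances are at least $g\ge1$, and $d(x,z)\le1+\max\{d(x,y),d(y,z)\}$. So $d$ defines a member of $\cC$.

The adversary starts with the complete graph and marks a Hamiltonian path. It answers each query according to the current graph and marks a shortest path between the queried points. Every vertex with at least $\theta$ marked edges then becomes \emph{saturated} and loses its unmarked edges. Marked paths are never deleted, so all answers agree with the final graph. When the algorithm outputs $p$, the adversary also processes the queries from $p$ to all points.

The unsaturated vertices form a clique containing all unmarked edges. So each query marks at most one new edge. Hence marked degrees are at most $\theta+1$, and at most $2(n^{1+\beta}+2n)/\theta\le6n^{1-\beta}$ vertices are saturated. An unsaturated vertex thus has cost at most
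$$
ng+6n^{1-\beta}\log n=(1+o(1))\,ng.
$$
All graph distances from $p$ are attained by marked paths. So at most $2(\theta+1)^{1/(5\beta)}=o(n)$ vertices are within graph distance $1/(5\beta)$ of $p$. It follows that $\cost(p)\ge(2-o(1))\,ng$.
\end{proof}

\end{document}
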